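# Tail-Optimal Scheduling for Slowdown and Multiclass Delay Targets in the M/G/1

Claude

*Autonomous unpublished manuscript*

## Abstract

We study scheduling in an M/G/1 with known job sizes when jobs tolerate different amounts of delay. Each job has a tolerance $D$, and the goal is to make $\mathbf P[T/D>z]$ decay as fast as possible, where $T$ is response time. Taking $D$ to be the job's size gives *slowdown*. Letting $D$ depend on a job's class gives each class its own decay rate, a problem left open by Yu and Scully.

For response time, light-tailed and heavy-tailed job sizes call for incompatible policies. We show that for slowdown this conflict disappears. For *every* job size distribution with load below 1, the best slowdown tail has an explicit, positive exponential decay rate. One parameter-free policy always attains this rate: serve the job with the largest ratio of time in system to size. At any given load, deterministic sizes give the smallest rate.

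We then determine the optimal *tail constant* in two settings: finitely many light-tailed (class I) job classes, and slowdown with sizes in a locally finite set, such as the integers, however heavy their tail. In both, we assume a unique bottleneck. The constant is a limit of batch scheduling problems. A new family of online policies, *Gate*, comes arbitrarily close to it, and a randomized variant attains it when the bottleneck includes every class.

## 1 Introduction, background, and key ideas

A delay that is harmless for one job can be unacceptable for another. Latency objectives account for this in two common ways. They set different targets for different classes of jobs, or they measure delay relative to job size. Datacenter transport protocols, for instance, are evaluated by high percentiles of slowdown [13].

Both approaches fit one model. Each job has a *tolerance* $D>0$, and we measure its *normalized response time* $Z=T/D$. We ask how to schedule so that $\mathbf P[Z>z]$ is as small as possible for large $z$.

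### 1.1 Background on decay rates and tail constants

The case $D=1$ is well understood [1]. With light-tailed sizes, First-Come First-Served (FCFS) has the best exponential decay rate. Nudge [7] showed that FCFS's leading constant can be improved, and Yu and Scully [18] found the best constant with their $\gamma$-Boost policy. With regularly varying sizes, the best tail is polynomial and is achieved by policies like Processor Sharing (PS). Wierman and Zwart [17] proved that no policy is tail-optimal in both cases unless it knows or learns the size distribution.

Later work treats unknown sizes [8], limited information [3], and multiple servers [12], with $T$ still as the metric. For slowdown, the policy minimizing the mean is known [9], but we know of no optimality result for the tail under general size distributions.

### 1.2 LWDF: the right rate for finitely many classes

The closest prior result is due to Stolyar and Ramanan [15]. For finitely many light-tailed classes, they show that *Largest Weighted Delay First* (LWDF) has the best decay rate. In our notation, LWDF serves the job whose time in system, divided by its tolerance, is largest. It is also known as accumulating priority [11, 14, 5]. When $D$ is the job's size, it is a preemptive form of Brinch Hansen's response ratio rule [2].

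Two questions remain.

- Slowdown has a continuum of classes, with tolerances near both $0$ and $\infty$, and the workload may have no exponential moments. *What is the best decay rate, and which policy attains it?*
- Yu and Scully [18] ask whether their finer optimality extends to classes with different decay rates. *What is the best tail constant?*

### 1.3 Obstacle: the batch problem loses its index

Boost comes from ordering a batch of jobs to minimize $\sum_j e^{\gamma T_j}$. With tolerances, job $j$ instead costs $e^{r_jT_j}$, where $r_j=\gamma/d_j$. Consider two adjacent jobs with arrival times $a_i,a_j$ and sizes $s_i,s_j$. At time $t$, job $i$ should go first exactly when
$$e^{r_i(t-a_i+s_i)}(e^{r_is_j}-1)\ \ge\ e^{r_j(t-a_j+s_j)}(e^{r_js_i}-1).$$
If $r_i=r_j$, this compares two fixed indices, namely the boosted arrival times. Otherwise the comparison depends on $t$, and each side involves both jobs. There is no fixed priority order on which to base a tagged job analysis.

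### 1.4 Our answers

Let $\lambda$ be the arrival rate and $S$ the job size. For slowdown, the optimal decay rate is
$$\gamma=\inf_{L>0}\ \sup_{\eta\ge0}\ \Big(\eta L-\lambda\,\mathbf E\big[(L-S)^+(e^{\eta S}-1)\big]\Big),$$
and LWDF attains it for every size distribution with load below 1. Only sizes below $L$ enter the expectation, which is why heavy tails do no harm. A huge job has a huge tolerance, so it can wait for an overload among smaller jobs to pass.

To optimize the constant when tolerances are discrete, we introduce *Gate*. It simulates LWDF and cuts the resulting schedule into blocks. When delays are large, all the jobs of a block have arrived before the block begins. Gate then reorders the block optimally.

### 1.5 Key idea: jobs are lines

Draw job $j$ as the line $t\mapsto(t-a_j)/d_j$, whose height we call the job's *level*. Poisson arrivals give a random set of lines whose law is invariant under vertical as well as horizontal translation. We find points at which LWDF restarts in a translated copy of the system. A vertical translation multiplies every cost $e^{\gamma Z_j}$ by the same factor, so the best order of a block does not depend on the level at which it starts.

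### 1.6 Technical challenge: policies that ignore the blocks

A competing policy can help one block by postponing jobs from earlier blocks. We show that a postponed job's own cost pays for almost everything its postponement gains. The error is negligible for long blocks.

### 1.7 Contributions

- (Section 2) We define the bottleneck of a system and the Gate policies.
- (Section 3) We prove that LWDF has the optimal slowdown decay rate for every size distribution, and that deterministic sizes are the worst case (Theorem 3.1).
- (Section 4) For discrete systems with a unique bottleneck, we lower bound the tail constant of every policy (Theorem 4.3).
- (Section 5) For the same systems, we show that Gate approaches this bound. A randomized variant attains it if the bottleneck includes every class (Theorem 5.1).

For continuous size distributions, we determine slowdown's decay rate but not its tail constant.

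## 2 System model and Gate policies

Jobs arrive as a Poisson process of rate $\lambda$. Each has an i.i.d. pair $(S,D)$ of positive numbers, revealed on arrival. The load is $\rho=\lambda\mathbf E[S]<1$, and preemption is free.

A *policy* is any rule whose schedule is jointly stationary with the arrivals. Our lower bounds allow policies that idle, randomize, or see the future. We write $Z_\pi=T_\pi/D$ for the normalized response time under $\pi$. The *rate* of a set of jobs is their expected number per unit time.

As in [18], a distribution is *class I* if its moment generating function is finite near $0$ and tends to $\infty$ at the right end of its domain. We consider two settings.

- **(S) Slowdown.** $D=S$, and the distribution of $S$ is arbitrary.
- **(M) Multiclass.** $D$ takes finitely many values, and $S$ is class I conditional on each of them.

A system is *discrete* if it is of type (M), or of type (S) with finitely many possible sizes in each bounded interval. Its tolerances are then $d_1<d_2<\cdots$, and class $i$ consists of the jobs with $D=d_i$. Class $i$ has arrival rate $\lambda_i>0$ and load $\rho_i$.

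### 2.1 Asymptotic tails and the bottleneck

Define
$$F(L,\eta)=\eta L-\lambda\mathbf E\big[(L-D)^+(e^{\eta S}-1)\big],\qquad R(L)=\sup_{\eta\ge0}F(L,\eta),\qquad\gamma=\inf_{L>0}R(L).$$
The function $F$ is concave in $\eta$. The *tail constant* of $\pi$ is
$$C_\pi=\limsup_{z\to\infty}e^{\gamma z}\,\mathbf P[Z_\pi>z].$$
We call a policy *strongly tail-optimal* if it minimizes $C_\pi$.

In a discrete system, let $\Lambda_i(\eta)=\lambda_i\mathbf E[e^{\eta S}-1\mid D=d_i]$ and $\Lambda_{\le k}=\sum_{i\le k}\Lambda_i$. Let $\theta_k$ be the positive root of $\Lambda_{\le k}(\theta)=\theta$. The class I property ensures that it exists and that $1<\Lambda_{\le k}'(\theta_k)<\infty$. Put
$$\gamma_k=\max_{0\le\eta\le\theta_k}F(d_k,\eta)>0.$$

**Lemma 2.1.** *In a discrete system:*

*(a) $\inf_{j\ge k}\gamma_j=\inf_{L\ge d_k}R(L)$ for every $k$, and $\gamma=\min_k\gamma_k$.*

*(b) If exactly one $k$ attains this minimum, then $\inf_{j\ne k}\gamma_j>\gamma$, $\partial_\eta F(d_k,\theta_k)>0$, and $\gamma=F(d_k,\theta_k)=\sum_{i\le k}d_i\Lambda_i(\theta_k)$.*

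*Proof.* Let $G(L,\eta)=\eta L-\sum_{i\le k}(L-d_i)\Lambda_i(\eta)$. Then $F\le G$ for $L\ge d_k$, with equality on $[d_k,d_{k+1}]$, or on $[d_k,\infty)$ if $k$ is the last class. For $0\le\eta\le\theta_k$, $G$ is nondecreasing in $L$. So $R\ge\gamma_k$ on this interval.

Conversely, some $L\ge d_k$ has $R(L)\le\gamma_k$. If $\partial_\eta F(d_k,\theta_k)\le0$, concavity gives $R(d_k)=\gamma_k$. Otherwise $\gamma_k=G(d_k,\theta_k)$. The derivative $\partial_\eta G(L,\theta_k)$ decreases linearly in $L$, so it vanishes at some $L>d_k$. There $R(L)\le G(L,\theta_k)=G(d_k,\theta_k)$. Since $R=\infty$ below $d_1$, we obtain (a) with an infimum in place of the minimum.

In setting (S), dominated convergence gives $F(L,u/L)\to u(1-\rho)$ as $L\to\infty$, for every $u>0$. So $R(L)\to\infty$, and $\gamma_j\to\infty$ if there are infinitely many classes. This finishes (a) and the first claim of (b).

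Finally, if $\partial_\eta F(d_k,\theta_k)\le0$, then $k\ge2$ and $\gamma_k=R(d_k)\ge\gamma_{k-1}$. This contradicts uniqueness. ∎

In case (b), we say that classes $1,\dots,k$ form the *unique bottleneck*. This assumption excludes only exact ties among the $\gamma_j$. In setting (M) with a fixed job mix, the bottleneck is unique and includes every class once $\rho$ is close to 1. Indeed, the last $\gamma_j$ tends to $0$, while the others stay bounded away from $0$.

For $\alpha<\gamma_k$, let $\eta_k(\alpha)$ be the least real solution of $F(d_k,\eta)=\alpha$. It is analytic in $\alpha$ and less than $\theta_k$.

### 2.2 LWDF and markers

Job $j$'s level at time $t$ is $(t-a_j)/d_j$, so $Z_j$ is its level at departure. LWDF preemptively serves the present job of highest level.

In a discrete system, fix a class $k$ and write $\ell=d_k$. Call classes $1,\dots,k$ the *core*, and let $\rho_c$ be their load. We also need a variant of LWDF, denoted LWDF$_K$, which shifts every non-core line to the right by $K\ge0$. It serves jobs whose shifted level is still negative only when no other job is present, in FCFS order. Thus LWDF$_0$ is LWDF.

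Let $z(t)$ be the highest level among present jobs, or $0$ if none is positive. The *trace* is the graph of $z$, with its vertical drops filled in.

*Marker $x$* is the line $t\mapsto(t-x)/\ell$, which one can think of as a class $k$ job of size zero. It is *reached* at time and level
$$t_x=\inf\{t\ge x:z(t)\le(t-x)/\ell\},\qquad\zeta_x=(t_x-x)/\ell.$$
A job is *ahead of* the marker if its level at $t_x$ exceeds $\zeta_x$, and *behind* it if its level is smaller. For core jobs, equality has probability zero. The following lemma is a version of the Poisson property underlying the analysis of accumulating priority in [14].

**Lemma 2.2 (Restart).** *Under LWDF$_K$, at time $t_x$, the core jobs ahead of marker $x$ are finished and those behind it are untouched. Replace the arrival time $a_j$ of each core job behind it by $a_j+d_j\zeta_x-t_x$. The result is a copy of the core arrival process on $(0,\infty)$, independent of the non-core jobs, the core jobs ahead, and $\zeta_x$.*

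*Proof.* A job ahead has level above $z(t_x)\ge0$, so it has arrived and departed. A core job behind has a line at least as steep as the marker's, so it lies strictly below the marker at all earlier times. The trace lies on or above the marker at those times. Hence the job has not been served, and adding or deleting such jobs does not change the trace up to the marker.

The class $i$ jobs ahead are those arriving before $p_i=t_x-d_i\zeta_x$. Given the non-core jobs, the event $\{p_i\le q_i\text{ for all }i\le k\}$ therefore depends only on the class $i$ arrivals up to time $q_i$, for $i\le k$. So the region ahead is a stopping set. Given its points in a stopping set, a Poisson process is still Poisson outside that set [19]. ∎

The same argument applies when $x$ is a stopping time, determined by the non-core jobs and the core jobs met so far.

While a marker's level rises by $y$, time $\ell y$ passes. Class $i\le k$ jobs overtake the marker at rate $\lambda_i(\ell-d_i)$ per unit level. Let $\Delta(w)$ be the rise in level needed to serve $w$ units of work together with all overtaking work. This is a scaled busy period, so it is a subordinator in $w$, and
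$$\mathbf E[e^{\alpha\Delta(w)}]=e^{\eta_k(\alpha)w}\qquad(\alpha<\gamma_k).\tag{1}$$

For $\alpha\le0$, this is the usual busy period transform. To extend it, we use Landau's theorem [16, Ch. II, Thm. 5b]: the moment generating function of a nonnegative variable is singular at its abscissa of convergence, if that is finite. So a formula that is valid for $\alpha<0$ and analytic on $(-\infty,b)$ is valid on all of $(-\infty,b)$.

### 2.3 The free system

The *free system* plays the role of Yu and Scully's "cheating" system [18]. It contains the core arrivals on $(0,\infty)$. From time $0$, it always serves the unfinished job of highest level, even if that job has not yet arrived. Marker $x>0$ is reached at the first time $t\ge0$ when this highest level is at most $(t-x)/\ell$. Let $\xi_x$ be the marker's level at that time.

The *free block of width $B$* consists of the jobs finished by the time marker $B$ is reached. We need three facts about it.

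1. Until marker $B$ is reached, the free trace stays on or above that marker, and hence at or above $-B/\ell$.
2. The proof of Lemma 2.2 applies. So for integer $B$, the block is a concatenation of $B$ i.i.d. *unit blocks*, each translated to start where the previous one ends. A unit block is a stable busy period, so its mean number of jobs $\nu$ is finite.
3. If the core is the unique bottleneck, then $\mathbf E[e^{\gamma\xi_x}]=1$.

For the third fact, note that at time $0$, marker $x$ has level $-x/\ell$. The class $i$ jobs above it are those arriving before $xd_i/\ell$. Letting $\alpha\uparrow\gamma$ in (1) and using Lemma 2.1(b),
$$\mathbf E[e^{\gamma\xi_x}]=\exp\Big(-\frac{\gamma x}\ell+\frac x\ell\sum_{i\le k}d_i\Lambda_i(\theta_k)\Big)=1.\tag{2}$$

### 2.4 Defining Gate

Let the core be the unique bottleneck, and let $B$ be a positive integer. The policy Gate$(B,K)$ simulates LWDF$_K$, with markers on a grid of spacing $B$ and uniformly random offset. A *block* is the part of the simulated schedule between consecutive markers $x$ and $x+B$. It is *clean* if the simulation serves core jobs throughout it and
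$$t_{x+B}-d_1\zeta_{x+B}\le t_x.\tag{3}$$

**Gate's rule.** Serve each clean block nonpreemptively, in the order minimizing $\sum_je^{\gamma Z_j}$. Break ties using the simulated completion order. In all other blocks, copy the simulation.

Gate is an online policy. Condition (3) implies that all core jobs ahead of marker $x+B$ have arrived by $t_x$. It also implies $x+B\le t_x$, so later non-core arrivals stay below that marker. Cleanness can therefore be checked at $t_x$ by simulating the jobs then present. By Lemma 2.2, Gate and the simulation are in the same state at every grid marker.

## 3 Analysis of LWDF and the optimal decay rate

**Theorem 3.1.** *In settings (S) and (M), we have $0<\gamma<\infty$, and for every policy $\pi$,*
$$\liminf_{z\to\infty}\frac{\log\mathbf P[Z_\pi>z]}z\ \ge\ -\gamma\ =\ \lim_{z\to\infty}\frac{\log\mathbf P[Z_{\rm LWDF}>z]}z.$$
*In setting (S), $\gamma$ is at least the positive root $\gamma_{\det}$ of $\rho(e^x-1)=x$, with equality for deterministic sizes.*

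Setting (M) is essentially the result of [15]. The new content is setting (S).

### 3.1 A lower bound for every policy

Fix $L$ with $\mathbf P[D<L]>0$, since otherwise $R(L)=\infty$. Let $X_z$ be the total size of the jobs with $0\le a_j\le(L-d_j)z$. If $X_z>Lz$, then one of them departs after time $Lz\ge a_j+d_jz$, so it has $Z_j>z$. By stationarity,
$$\lambda Lz\,\mathbf P[Z_\pi>z]\ge\mathbf P[X_z>Lz].$$

The process $X_z$ is compound Poisson, with $\log\mathbf E[e^{\eta X_1}]=\eta L-F(L,\eta)$ and $\mathbf E[X_1]<L$. Its rate function is finite and convex on $(0,\infty)$, hence continuous, and equals $R(L)$ at $L$. Cramér's theorem [4, Thm. 2.2.3] gives $\mathbf P[X_z>Lz]\ge e^{-zR(L)-o(z)}$. Optimizing over $L$ proves the lower bound and shows $\gamma<\infty$.

### 3.2 Approach: a balance equation for markers

Consider a discrete system with any choice of core. In steady state under LWDF$_K$, let $\zeta$ have the distribution of $\zeta_x$, and let
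$$h(\alpha)=\mathbf E\big[e^{\alpha z(t)};\ \text{no core job is in service at time }t\big].$$
The next lemma is a decomposition in the style of Kella and Whitt [10], with the marker position serving as the clock.

**Lemma 3.2.** *For $\alpha<0$ and $\eta=\eta_k(\alpha)$,*
$$\mathbf E[e^{\alpha\zeta}]=\frac{\eta\,h(\alpha)}{\eta-\Lambda_{\le k}(\eta)}.$$

*Proof.* As $x$ increases, the point $(t_x,\zeta_x)$ moves continuously along the trace until it meets a core job's line. It then jumps over the service of that job and of all jobs that overtake the marker in the meantime. Non-core lines are flatter than the marker and cannot overtake it. So the jumps cover exactly the times when core jobs are served. By Lemma 2.2, a job of size $s$ makes $\zeta_x$ jump by an independent copy of $\Delta(s)$.

Between jumps, let $\psi=dt_x/dx$. It equals $0$ on vertical drops, $1$ at level zero, and $d_j/(d_j-\ell)$ along the line of a non-core job $j$. From $t_x-\ell\zeta_x=x$, we get
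$$\frac{d\zeta_x}{dx}=\frac{\psi-1}\ell,\qquad\frac d{dx}(t_x-d_i\zeta_x)=\Big(1-\frac{d_i}\ell\Big)\psi+\frac{d_i}\ell.$$
Class $i$ lines are met at $\lambda_i$ times the second speed. By (1), the conditional mean rate of change of $e^{\alpha\zeta_x}$ is $e^{\alpha\zeta_x}$ times
$$\frac{\alpha(\psi-1)}\ell+\sum_{i\le k}\Lambda_i(\eta)\Big[\Big(1-\frac{d_i}\ell\Big)\psi+\frac{d_i}\ell\Big]=\eta\psi-\big(\eta-\Lambda_{\le k}(\eta)\big),$$
where we used $\alpha=F(\ell,\eta)$.

The process $e^{\alpha\zeta_x}$ is bounded and stationary, so its mean rate of change is zero. Finally, $\mathbf E[\psi e^{\alpha\zeta_x}]=h(\alpha)$. This holds because $\psi\,dx$ measures time not spent on core jobs, and the clocks $x$ and $t$ agree whenever the system is empty. ∎

Fajardo and Drekic [5] obtained transforms for preemptive accumulating priority by a recursion. Lemma 3.2 gives a product form that we can bound uniformly in the number of classes.

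**Proposition 3.3.** *In setting (M), let $\alpha<\min_{j\ge k}\gamma_j$ and $\eta_j=\eta_j(\alpha)$. Under LWDF,*
$$\mathbf E[e^{\alpha Z}\mid D=d_k,S=s]=\frac{(1-\rho)\,\eta_k\,e^{\eta_ks}}{\eta_k-\Lambda_{\le k}(\eta_k)}\prod_{j>k}\Big(1+\frac{\Lambda_j(\eta_j)}{\eta_j-\Lambda_{\le j}(\eta_j)}\Big),\tag{4}$$
*where the value at $\alpha=0$ is defined by continuity.*

*Proof.* First let $\alpha<0$. Write $h_k$ and $g_k$ for $h(\alpha)$ and $\mathbf E[e^{\alpha\zeta}]$ when the core is classes $1,\dots,k$.

A tagged class $k$ job does not affect the trace until the trace reaches its line. So it first enters service at a level distributed as $\zeta$. By Lemma 2.2, its level rises by an independent $\Delta(y)$ while it receives $y$ units of service. The left side of (4) is thus $g_ke^{\eta_ks}$.

Adding the time spent serving class $k$ to the time counted in $h_k$ gives
$$h_{k-1}=h_k+\lambda_kg_k\,\mathbf E\Big[\int_0^Se^{\eta_ky}\,dy\ \Big|\ D=d_k\Big]=h_k\Big(1+\frac{\Lambda_k(\eta_k)}{\eta_k-\Lambda_{\le k}(\eta_k)}\Big).$$
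For the last class, $h_k=1-\rho$. This proves (4) for $\alpha<0$, and Landau's theorem extends it. ∎

### 3.3 From finitely many classes to every size distribution

**Lemma 3.4.** *In setting (S), suppose $0<\alpha<\Gamma\le\inf_{L\ge x}R(L)$, and let $\delta=(1-\rho)(1-\alpha/\Gamma)$. Under LWDF, almost surely on $\{S\ge x\}$,*
$$\mathbf E[e^{\alpha Z}\mid S]\le\frac1\delta\exp\Big(\frac\alpha\delta+\frac{e^{\alpha/\delta}}\delta\Big).$$

*Proof.* For an integer $m$, form system $m$ by deleting jobs larger than $m$ and giving the others tolerance $\lceil mS\rceil/m$. This system is of type (M) and satisfies $S\le D$. Both changes increase $F$. So by Lemma 2.1(a), its classes with $d_j\ge x$ have $\gamma_j\ge\Gamma$.

For such a class, concavity of $F(d_j,\cdot)$ gives $\eta_j\le(\alpha/\Gamma)\theta_j$. The function $\Lambda_{\le j}(\eta)/\eta$ is convex, is at most $\rho$ at $0$, and equals $1$ at $\theta_j$. Therefore
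$$\eta_j-\Lambda_{\le j}(\eta_j)\ge\delta\eta_j,\qquad\alpha=F(d_j,\eta_j)\ge d_j\big(\eta_j-\Lambda_{\le j}(\eta_j)\big)\ge\delta d_j\eta_j.$$
Class $j$ sizes thus satisfy $\eta_jS\le\alpha/\delta$, which gives $\Lambda_j(\eta_j)\le\eta_j\rho_je^{\alpha/\delta}$. Substituting into (4) and using $\sum_j\rho_j<1$ proves the bound in system $m$.

It remains to let $m\to\infty$. A tagged job's busy period contains finitely many jobs, so for large $m$ it is the same busy period in both systems. Distinct lines cross at most once. Hence the two priority orders agree throughout this busy period, except on a set of times whose measure tends to $0$.

While the orders agree, the $\ell^1$ distance between the two vectors of remaining work cannot grow. Indeed, if the systems serve different jobs, the higher-priority job is already finished in the other system, so its coordinate's gap shrinks at rate 1. At other times the distance grows at rate at most 2.

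The remaining work therefore converges uniformly, so $T\le\liminf_mT^{(m)}$. The tolerances converge too, and Fatou's lemma finishes the proof. ∎

*Proof of Theorem 3.1.* In setting (M), $\gamma>0$ by Lemma 2.1. In setting (S), let $\varphi(x)=(e^x-1)/x=\int_0^1e^{xv}\,dv$. For $x\ge0$, we have $\varphi''<\varphi'$ and $\varphi\le2\varphi'$, so $x+\varphi(x)/\varphi'(x)$ is increasing. Put
$$u=\gamma_{\det}+\varphi(\gamma_{\det})/\varphi'(\gamma_{\det}).$$
Then $(u-x)\varphi(x)$ is maximized over $x\ge0$ at $\gamma_{\det}$. Since $\rho\varphi(\gamma_{\det})=1$, taking $\eta=u/L$ gives, for every $L$,
$$F(L,\eta)=u-\lambda\mathbf E\big[S(u-\eta S)^+\varphi(\eta S)\big]\ge u-\rho(u-\gamma_{\det})\varphi(\gamma_{\det})=\gamma_{\det}.$$
For deterministic sizes, $\gamma=d_1\theta_1=\gamma_{\det}$.

Proposition 3.3 and Lemma 3.4, the latter with $\Gamma=\gamma$ and $x\downarrow0$, show that $\mathbf E[e^{\alpha Z_{\rm LWDF}}]<\infty$ for all $\alpha<\gamma$. Markov's inequality and Section 3.1 complete the proof. ∎

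**Remark 3.5.** PS is a standard choice for controlling slowdown, but its decay rate is suboptimal whenever sizes can be arbitrarily small. A job of size at most $\varepsilon$ shares the server throughout its stay with every job it finds whose remaining size exceeds $\varepsilon$. The number of these is geometric, with ratio tending to $\rho$ as $\varepsilon\to0$. So PS has decay rate at most $\log(1/\rho)<\gamma_{\det}$. At $\rho=0.8$, these two numbers are about $0.22$ and $0.43$.

## 4 The batch problem behind the tail constant

From now on, the system is discrete and the core is its unique bottleneck. Write $\theta=\theta_k$.

Let $V_B(\alpha)=\sum_je^{\alpha Z_j}$ be the cost of the free block of width $B$ under the free system's schedule. Let $V^*_B(\alpha)$ be the least cost over all orders of the same jobs, served consecutively from time $0$. We omit $\alpha$ when it equals $\gamma$. Serving jobs in their order of completion shows $V_B^*\le V_B$. Define
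$$C^*=\frac{C_\zeta}\lambda\ \inf_{B\in\mathbb N}\frac{\mathbf E[V_B^*]}B,\qquad C_\zeta=\frac{(1-\rho_c)\,\theta\,\partial_\eta F(\ell,\theta)}{\gamma\,(\Lambda_{\le k}'(\theta)-1)}.\tag{5}$$
When $D=1$, a free block consists of the arrivals in $(0,B)$, and its optimal order is that of $\gamma$-Boost [18].

Let $\zeta^\circ$ be the marker level under LWDF when the non-core jobs are deleted.

**Lemma 4.1.** *We have $\mathbf P[\zeta^\circ>y]\le e^{-\gamma y}$ for all real $y$, and $\mathbf P[\zeta^\circ>y]\sim C_\zeta e^{-\gamma y}$ as $y\to\infty$.*

*Proof.* Apply Lemma 3.2 with $h=1-\rho_c$. By the Pollaczek–Khinchine formula, $\zeta^\circ$ is distributed as $\Delta(W)$, where $W$ is the core's stationary work. It is thus a geometric sum, with ratio $\rho_c$, of copies of $X=\Delta(S_e)$, where $S_e$ has the core's excess size distribution.

We have $\rho_c\mathbf E[e^{\gamma X}]=\Lambda_{\le k}(\theta)/\theta=1$. Also $\mathbf E[Xe^{\gamma X}]<\infty$, because $\partial_\eta F(\ell,\theta)>0$. Finally, $X$ is nonlattice, since it equals $S_e/\ell$ with positive probability.

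Under these three conditions, the Cramér–Lundberg theorem [6, Ch. XI] gives the inequality and the convergence of $e^{\gamma y}\mathbf P[\zeta^\circ>y]$. The limit is $\lim_{\alpha\uparrow\gamma}\frac{\gamma-\alpha}\gamma\mathbf E[e^{\alpha\zeta^\circ}]=C_\zeta$. ∎

**Lemma 4.2.** *We have $\mathbf E[V_B]=B\,\mathbf E[V_1]<\infty$. The infimum in (5) is a limit as $B\to\infty$, and $0<C^*<\infty$.*

*Proof.* Consider the core alone under LWDF, with markers one unit apart. A block starting above level $1/\ell$ is a translated free block, independent of its starting level. Hence, for $\alpha<\gamma$, the total of $e^{\alpha Z_j}$ per unit time is at least
$$\mathbf E[e^{\alpha\zeta^\circ};\zeta^\circ>1/\ell]\ \mathbf E[V_1(\alpha)].$$
By (4), this total is $O(1/(\gamma-\alpha))$. This is because only the denominator $\eta_k-\Lambda_{\le k}(\eta_k)$ vanishes at $\gamma$, and it vanishes to first order. Lemma 4.1 and Fatou's lemma give $\mathbf E[V_1]<\infty$.

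By (2) and independence of the unit blocks, $\mathbf E[V_B]=B\,\mathbf E[V_1]$. Optimizing two consecutive blocks separately shows in the same way that $\mathbf E[V_B^*]$ is subadditive. So the infimum is a limit.

For positivity, let $M_B=\max_{0\le i\le B}e^{\gamma\xi_i}$, with $\xi_0=0$. If $\xi_i>0$, then in any order, the last of the jobs ahead of marker $i$ finishes at level at least $\xi_i$. So $V_B^*\ge M_B-1$.

Tilt the increments of the random walk $(\xi_i)$ by the density $e^{\gamma\xi_1}$, and write $\widetilde{\mathbf E}$ for the tilted expectation. Reversing the increments gives
$$\mathbf E[M_B-M_{B-1}]=\widetilde{\mathbf E}\Big[\big(1-e^{-\gamma\min_{1\le i\le B}\xi_i}\big)^+\Big].$$
The tilted walk has positive drift by strict convexity of the moment generating function. So the right side is bounded below by a positive constant. ∎

**Theorem 4.3.** *In a discrete system with a unique bottleneck, every policy $\pi$ has $C_\pi\ge C^*$.*

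*Proof.* Assume $C_\pi<\infty$. We ignore the non-core jobs and compare $\pi$ with LWDF run on the core alone, with markers $B$ apart. Following [18], we work with exponents $\alpha\in[\gamma/2,\gamma)$ and then let $\alpha\uparrow\gamma$.

Fix $\varepsilon>0$. Choose $i_0$ with $\sum_{i\ge i_0}ie^{-\gamma i/(4\ell)}\le\varepsilon$, and take $B$ large enough that $e^{-\gamma B/(2\ell)}\le1/2$.

*Step 1: good jobs.* If job $j$ finishes in the free system at time $c_j$ and level $Z_j$, put $x_j=c_j-\ell Z_j$. Call the unit block between markers $i$ and $i+1$ *good* if $i\ge i_0$, it has at most $i$ jobs, and each of them has $x_j\ge i/2$. Call its jobs good as well. Then
$$\sum_{j\text{ good}}e^{-\alpha x_j/\ell}\le\varepsilon.\tag{6}$$

Let $V_B^{\rm bad}(\alpha)$ be the part of $V_B(\alpha)$ due to the other jobs. The numbers $x_j-i$ depend only on the unit block before translation. Any fixed unit block is therefore good when placed at a large enough position $i$. By (2), independence, and dominated convergence, the $i$th unit block's contribution to $\mathbf E[V_B^{\rm bad}]$ tends to $0$ as $i\to\infty$. Thus $\mathbf E[V_B^{\rm bad}]=o(B)$.

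*Step 2: one block.* Consider a grid marker $x$ with $\zeta_x>B/\ell$. The block after it is a translated free block. Let $\sigma$ be the start of the busy period containing $x$. Call the jobs that LWDF finishes in $(\sigma,t_x]$ the *predecessors*. Their total size is $t_x-\sigma$.

Let $\tau$ be the time when $\pi$ finishes the last predecessor. Neither the predecessors nor the block's jobs arrive before $\sigma$. So $\tau\ge t_x$, and by any time $u\ge\tau$, policy $\pi$ has given the block at most $u-t_x$ service.

We now build an order for the block, starting at time $t_x$. First come the jobs that $\pi$ finishes by $\tau$, in LWDF's completion order. The rest follow in $\pi$'s completion order. Each job in the second group finishes no later than under $\pi$. Each job in the first group finishes by $\tau$, and no later than under LWDF.

Before its LWDF completion, job $j$'s line lies on or below $t\mapsto(t-x-x_j)/\ell$. This is because the two lines meet at that completion and $d_j\le\ell$. So a job in the first group finishes at level at most $(\tau-x-x_j)/\ell$. We use this bound for its good jobs and the LWDF cost for its other jobs. By (6),
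$$e^{\alpha\zeta_x}\big(V_B^*(\alpha)-V_B^{\rm bad}(\alpha)\big)^+\le\sum_{j\in\text{block}}e^{\alpha Z_j^\pi}+\varepsilon e^{\alpha(\tau-x)/\ell}.\tag{7}$$

*Step 3: summing over blocks.* Charge the last term of (7) to the predecessor $j$ that $\pi$ finishes at $\tau$. This job is ahead of marker $x$, and its line is at least as steep. So $(\tau-x)/\ell\le Z_j^\pi$.

Different markers charged to $j$ have values of $(\tau-x)/\ell$ at least $B/\ell$ apart. Their charges therefore total at most $2\varepsilon e^{\alpha Z_j^\pi}$. Summing (7) within each busy period and averaging over time gives
$$\frac1B\,\mathbf E[e^{\alpha\zeta^\circ};\zeta^\circ>B/\ell]\ \mathbf E\big[(V_B^*(\alpha)-V_B^{\rm bad}(\alpha))^+\big]\le(1+2\varepsilon)\lambda\,\mathbf E[e^{\alpha Z_\pi}].$$

*Step 4: limits.* Multiply by $(\gamma-\alpha)/\gamma$ and let $\alpha\uparrow\gamma$. The upper limit of the right side is at most $(1+2\varepsilon)\lambda C_\pi$. Lemma 4.1 and Fatou's lemma give
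$$C_\zeta\,\frac{\mathbf E[V_B^*]-\mathbf E[V_B^{\rm bad}]}B\le(1+2\varepsilon)\lambda C_\pi.$$
Now let $B\to\infty$ and then $\varepsilon\to0$. ∎

## 5 Proof that Gate approaches the optimal tail constant

**Theorem 5.1.** *Consider a discrete system with a unique bottleneck.*

*(a) The optimal tail constant is $\inf_\pi C_\pi=C^*$. For every $\varepsilon>0$, Gate$(B,K)$ has tail constant at most $C^*+\varepsilon$ when $B$ and $K$ are large enough.*

*(b) If the bottleneck includes every class, then a randomized online policy has tail constant $C^*$, and so is strongly tail-optimal.*

By (5), $\lambda C^*$ depends only on the core. With heavy-tailed integer sizes, for example, the optimal asymptotic rate of large slowdowns is the same as if all jobs larger than $d_k$ did not exist.

We first show that shifting the non-core lines removes almost all of their effect. Write $h_K$ and $\zeta^K$ for $h$ and $\zeta$ under LWDF$_K$, and let $m_K=h_K(\gamma)/(1-\rho_c)$.

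**Lemma 5.2.** *Under LWDF$_K$:*

*(a) Each non-core job departs at a shifted level of at most $Z'$, where $\mathbf E[(S+D)e^{\alpha Z'};D>\ell]<\infty$ for some $\alpha>\gamma$.*

*(b) $m_K<\infty$, and $m_K\to1$ as $K\to\infty$.*

*(c) $\mathbf P[\zeta^K>y]\le m_Ke^{-\gamma y}$ for all real $y$, and $\mathbf P[\zeta^K>y]\sim m_KC_\zeta e^{-\gamma y}$.*

*Proof.* (a) Delay every non-core arrival by $K$ and run ordinary LWDF. Let $Z'$ be a job's departure level in this comparison system. The delayed arrival process has the original law, so $(S,D,Z')$ is distributed as $(S,D,Z_{\rm LWDF})$. The moment bound follows from Lemma 2.1, together with Proposition 3.3 in setting (M) or Lemma 3.4 in setting (S).

It remains to check that no job ever has more remaining work under LWDF$_K$ than in the comparison system. This holds whenever LWDF$_K$ is empty. It then persists, because the job served by the comparison system is, under LWDF$_K$, either finished or the highest unfinished job.

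(b) The server is not on core jobs for a fraction $1-\rho_c$ of the time. At such times, $z(t)>0$ only if the job in service has been present for more than $K$. Hence
$$0\le h_K(\gamma)-(1-\rho_c)\le\lambda\,\mathbf E[Se^{\gamma Z'};\ D>\ell,\ T>K].$$
The variable $Se^{\gamma Z'}\mathbf 1(D>\ell)$ is integrable, and its law does not depend on $K$. Also $\mathbf P[T>K]\to0$, since LWDF$_K$ is work-conserving and busy periods are finite. So the right side tends to $0$.

(c) By Lemma 3.2, $\zeta^K$ is distributed as $\zeta^\circ+Y$, where $Y$ is independent and has transform $h_K(\alpha)/(1-\rho_c)$. Condition on $Y$, then apply Lemma 4.1 and dominated convergence. ∎

**Proposition 5.3.** *Gate$(B,K)$ has tail constant at most $m_KC_\zeta\mathbf E[V_B^*]/(\lambda B)$. Likewise, LWDF$_K$ has tail constant at most $m_KC_\zeta\mathbf E[V_1]/\lambda$.*

*Proof.* Call a job *late* if $Z>z$. Gate serves non-core jobs exactly as the simulation does, so they have $Z\le Z'+K/d_1$. By Lemma 5.2(a), late non-core jobs have rate $o(e^{-\gamma z})$.

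Attach to each grid marker $x$ the free block built from the core jobs behind it. This free block is independent of $\zeta_x$. An *interruption* is a period when the simulation is not serving a core job. From $t_x$, the simulation follows the translated free system until the first interruption. We split the late core jobs into three groups.

*Jobs in clean blocks.* Let $Z_j^*$ be the departure levels in the optimal order of the free block. The rate of this group is at most
$$\frac1B\,\mathbf E\Big[\sum_j\mathbf 1(\zeta^K+Z_j^*>z)\Big]\sim\frac{m_KC_\zeta\mathbf E[V_B^*]}B\,e^{-\gamma z},$$
by Lemma 5.2(c) and dominated convergence.

*Jobs in other blocks, before the first interruption.* Let $A_M$ be the event that the free block has at most $M$ jobs and total size at most $M$. By Lemma 5.2(c), blocks outside $A_M$ contribute rate at most $m_Ke^{-\gamma z}\mathbf E[V_B;A_M^c]/B$.

On $A_M$, the free levels lie between $-B/\ell$ and $M/d_1$. A late job thus forces the whole translated free trace above $z-M'$, where $M'=M/d_1+B/\ell$. For large $z$, this rules out idling, and (3) holds if there is no interruption. So the block fails to be clean only if a non-core job is served in it at a level above $z-M'$.

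While a non-core job is served at a positive level $y$, the marker being reached is $a+K+(D-\ell)y$. That job can therefore affect at most $2+DZ'$ blocks in this way. Blocks in $A_M$ thus contribute rate at most
$$M\lambda\,\mathbf E[2+DZ';\ D>\ell,\ Z'>z-M']=o(e^{-\gamma z}).$$
Letting $M\to\infty$ shows that the whole group has rate $o(e^{-\gamma z})$.

*Jobs after an interruption in the same block.* Each such job finishes during a run of core service that begins when an interruption ends, at some level $y$. We count only the part of the run within marker distance $B$ of its start. There are two kinds of run.

- A non-core job departs. By Lemma 2.2, the run is an initial part of a translated free block. Its expected total of $e^{\gamma Z_j}$ is at most $e^{\gamma y}\mathbf E[V_B]$.
- A core line crosses the trace, which happens at rate at most $\lambda$ during interruptions. The run is an initial part of a translated free block with one extra job arriving at time $0$.

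A free block with such an extra job also has finite expected cost. Indeed, with positive probability, the first job met in an ordinary free system has any given core class and is met before marker 1. What follows is a translated free system with that extra job, and $\mathbf E[V_{B+1}]<\infty$.

The total of $e^{\gamma Z_j}$ per unit time over this group is therefore at most a constant times $h_K(\gamma)+\mathbf E[e^{\gamma Z'};D>\ell]$. This is finite, so the group's late jobs have rate $o(e^{-\gamma z})$.

Adding the groups and dividing by $\lambda$ proves the first claim. The same argument without reordering proves the second. ∎

*Proof of Theorem 5.1.* Part (a) follows from Theorem 4.3, Proposition 5.3, and Lemmas 4.2 and 5.2(b). For part (b), we let the block width grow with the level. Appendix A gives the construction. ∎

## 6 Conclusion

For slowdown, one policy has the optimal decay rate under every job size distribution, so the conflict that Wierman and Zwart found for response time does not arise. For discrete systems with a unique bottleneck, the optimal tail constant is governed by a batch problem, even though the index rule behind Boost no longer applies.

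**Beyond discrete systems.** We have not determined the tail constant for slowdown with continuous sizes, nor for tied bottlenecks. When there are non-core classes, we do not know whether the infimum in Theorem 5.1(a) is attained.

**Gate in practice.** Formula (5) is a limit rather than a closed form, and Gate solves a sequencing problem in each clean block. It would be useful to know the complexity of that problem, and how much is lost by simply adding boosts to LWDF, as Yu and Scully suggest.

## References

[1] O. Boxma and B. Zwart. Tails in scheduling. *ACM SIGMETRICS Performance Evaluation Review* 34(4), 2007.

[2] P. Brinch Hansen. An analysis of response ratio scheduling. *Proc. IFIP Congress*, 1971.

[3] N. Charlet and B. Van Houdt. $\gamma$-CounterBoost: Optimizing response time tails using job type information only. arXiv:2606.02311, 2026.

[4] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

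[5] V. A. Fajardo and S. Drekic. Waiting time distributions in the preemptive accumulating priority queue. *Methodology and Computing in Applied Probability* 19(1), 2017.

[6] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[7] I. Grosof, K. Yang, Z. Scully, and M. Harchol-Balter. Nudge: Stochastically improving upon FCFS. *Proc. ACM Meas. Anal. Comput. Syst.* 5(2), 2021.

[8] A. Harlev, G. Yu, and Z. Scully. A Gittins policy for optimizing tail latency. *Proc. ACM Meas. Anal. Comput. Syst.*, 2025.

[9] E. Hyytiä, S. Aalto, and A. Penttinen. Minimizing slowdown in heterogeneous size-aware dispatching systems. *Proc. ACM SIGMETRICS*, 2012. arXiv:1203.5040.

[10] O. Kella and W. Whitt. Useful martingales for stochastic storage processes with Lévy input. *Journal of Applied Probability* 29(2), 1992.

[11] L. Kleinrock. A delay dependent queue discipline. *Naval Research Logistics Quarterly* 11, 1964.

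[12] Z. Li, M. Harchol-Balter, and A. Scheller-Wolf. SPLIT: SymPathy for Large jobs Improves Tail latency. arXiv:2605.13749, 2026.

[13] B. Montazeri, Y. Li, M. Alizadeh, and J. Ousterhout. Homa: A receiver-driven low-latency transport protocol using network priorities. *Proc. ACM SIGCOMM*, 2018.

[14] D. A. Stanford, P. Taylor, and I. Ziedins. Waiting time distributions in the accumulating priority queue. *Queueing Systems* 77(3), 2014.

[15] A. L. Stolyar and K. Ramanan. Largest weighted delay first scheduling: Large deviations and optimality. *Annals of Applied Probability* 11(1), 2001.

[16] D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.

[17] A. Wierman and B. Zwart. Is tail-optimal scheduling possible? *Operations Research* 60(5), 2012.

[18] G. Yu and Z. Scully. Strongly tail-optimal scheduling in the light-tailed M/G/1. *Proc. ACM Meas. Anal. Comput. Syst.* 8(2), 2024. arXiv:2404.08826.

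[19] S. Zuyev. Strong Markov property of Poisson processes and Slivnyak formula. In *Case Studies in Spatial Point Process Modeling*, Springer, 2006.

## Appendix A: Attaining the constant with growing blocks

We prove Theorem 5.1(b). All jobs are core jobs, so $K$ plays no role and $m_K=1$.

**The policy.** Take nested marker grids with spacings $2^r$, $r\ge1$, and uniformly random offsets. Draw thresholds $0\le y_1<y_2<\cdots$, with $y_r$ uniform on an interval $Y_r$ specified below. A block of width $2^r$ *qualifies* if it is clean and starts at level at least $y_r$. The policy optimally reorders each maximal qualifying block, and otherwise copies LWDF. It is online, since qualification is known when a block starts.

The grids and thresholds are redrawn in each busy period. No clean block spans two busy periods, so we may compute rates for fixed thresholds and then average.

**Rates for fixed thresholds.** Let $\pi_0$ be LWDF, and let $\pi_r$ be Gate on the grid of spacing $2^r$. Put $c_0=C_\zeta\mathbf E[V_1]$ and $c_r=C_\zeta\mathbf E[V_{2^r}^*]/2^r$. Then $c_r\le c_0$ and $c_r\to\lambda C^*$. By Proposition 5.3, late jobs under $\pi_r$ have rate at most $(c_r+o(1))e^{-\gamma z}$.

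Fix $r\ge1$, and split the new policy's late jobs into three types.

1. Jobs in reordered blocks wider than $2^r$. By Lemmas 2.2 and 4.1, their rate is at most $\nu\sum_{q>r}e^{-\gamma y_q}$.
2. Jobs in reordered blocks of width $2^r$. These are also late under $\pi_r$.
3. All others. These lie in blocks of width $2^r$ that do not qualify, and each is late under some $\pi_q$ with $q<r$.

Type 3 is negligible when $z-y_r$ is large. To see this, fix $q<r$ and a free block of width $2^r$. If its starting level is high enough, it qualifies and all its sub-blocks are clean. By Lemma 4.1, Fatou's lemma, and (2), as $z-y_r\to\infty$, the jobs that are late under $\pi_q$ *inside* qualifying blocks already have rate at least $(c_q-o(1))e^{-\gamma z}$. So those outside have rate $o(e^{-\gamma z})$.

Hence there is a constant $u_r$, independent of the thresholds, such that types 2 and 3 together have rate at most
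$$(c_r+1/r)\,e^{-\gamma z}\ \text{ if }z\ge y_r+u_r,\qquad(r+1)(c_0+1)\,e^{-\gamma z}\ \text{ if }z\ge u_r.\tag{8}$$
Enlarge $u_r$ so that $2\nu e^{-\gamma u_r}\le1/r$.

**Choosing the thresholds.** Give $Y_r$ length $r^2u_r$. Place these intervals in increasing order, so that the $u_r$-neighborhood of $Y_r$ lies in $[u_r,\infty)$ and consecutive neighborhoods are at least $1/\gamma$ apart. Type 1 then has rate at most $e^{-\gamma z}/r$ whenever $z\le y_{r+1}-u_{r+1}$.

If $y_r+u_r\le z\le y_{r+1}-u_{r+1}$, the total rate of late jobs is at most $(c_r+2/r)e^{-\gamma z}$.

Otherwise, for large $z$, we have $|z-y_r|<u_r$ for some $r$. Given $z$, only one $r$ is possible, and the event has probability at most $2/r^2$. On this event, the second bound in (8) gives total rate $O(r)e^{-\gamma z}$. Its average contribution is thus $O(1/r)e^{-\gamma z}$.

The relevant values of $r$ tend to infinity with $z$. The policy's tail constant is therefore at most $C^*$, and Theorem 4.3 gives equality. ∎
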